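# Approximating the Stable Set Problem in Terms of the Odd Clique Minor Packing Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Bock, Faenza, Moldenhauer and Ruiz-Vargas gave a polynomial-time approximation scheme (PTAS) for the unweighted stable set problem in $n$-vertex graphs with $o(n/\log n)$ vertex-disjoint odd cycles. A graph has an odd cycle exactly when it has an odd $K_3$ minor. We prove that their result holds, with the same threshold, when $K_3$ is replaced by any fixed clique.

Let $\mathrm{ocp}_t(G)$ be the largest number of vertex-disjoint odd $K_t$ minors in $G$. For every fixed $t\ge3$, unweighted stable set has a PTAS if $\mathrm{ocp}_t(G)=o(n/\log n)$. This also contains Tazari's PTAS for unweighted stable set in odd-minor-free graphs, which is the case $\mathrm{ocp}_t(G)=0$. For all graphs and all $t\ge 3$, we obtain the ratio $t^{O(1)}n^{O(t^2\mathrm{ocp}_t(G)/n)}$ in polynomial time.

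The threshold $o(n/\log n)$ is optimal for every fixed $t$ unless P = NP. For fixed $t$ and $L\ge t$, our exponent on graphs with $\mathrm{ocp}_t(G)\le n/L$ (capped at 1) is optimal up to an absolute constant factor unless NP ⊆ BPP. The algorithms rest on an elementary decomposition of graphs with no small odd $K_t$ minor.

## 1 Introduction

A stable set of a graph $G$ is a set of pairwise non-adjacent vertices. The stable set problem asks for one of maximum size $\alpha(G)$. On $n$-vertex graphs it is NP-hard to approximate within $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$ [23]. On bipartite graphs it can be solved exactly in polynomial time.

Bock, Faenza, Moldenhauer and Ruiz-Vargas [3] interpolated between these extremes using the odd cycle packing number $\mathrm{ocp}(G)$, the largest number of vertex-disjoint odd cycles. Their main theorem gives a PTAS if $\mathrm{ocp}(G)=o(n/\log n)$. It also gives an $O(n^{1/p})$-approximation if $\mathrm{ocp}(G)\le n/(2\delta p-1)$, for an integer $p$ and a constant $\delta>1$.

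Many disjoint odd cycles need not make an instance hard. A planar graph can have $\mathrm{ocp}(G)=n/3$, and planar graphs admit a PTAS [2]. This suggests counting larger obstructions.

An *odd $K_t$-model* consists of $t$ vertex-disjoint trees in $G$ and a 2-colouring of their vertices. The colouring must be proper on each tree, and every two trees must be joined by an edge whose ends have the same colour. The graph has an *odd $K_t$ minor* if it contains such a model. For $t\ge3$, let $\mathrm{ocp}_t(G)$ be the largest number of vertex-disjoint odd $K_t$-models in $G$.

An odd cycle splits into two single vertices and a path, which form an odd $K_3$-model. Conversely, an odd $K_3$-model contains a cycle with exactly three monochromatic edges, and such a cycle is odd. Hence
$$\mathrm{ocp}(G)=\mathrm{ocp}_3(G)\ge \mathrm{ocp}_4(G)\ge\mathrm{ocp}_5(G)\ge\cdots .$$
The drop can be as large as possible, since $\mathrm{ocp}_5$ vanishes on planar graphs. We ask two questions.

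- Do the guarantees of [3] survive when $\mathrm{ocp}$ is replaced by $\mathrm{ocp}_t$?
- Is $n/\log n$ the true limit for a PTAS?

**Our contribution.** The PTAS survives for every fixed $t$, and the second guarantee survives up to a factor $O(t^2)$ in the exponent.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $G$ be a graph on $n\ge2$ vertices, let $t\ge3$, and put $k=\mathrm{ocp}_t(G)$. The unweighted stable set problem admits the following deterministic algorithms, neither of which needs to know $k$.*

*(a) For $0<\varepsilon<1$, if $k\le \varepsilon^2n/(t^{c_1}\ln n)$, then a stable set of size at least $(1-\varepsilon)\alpha(G)$ can be found in time $2^{(t/\varepsilon)^{c_1}}n^{c_1}$. In particular, for every fixed $t$ there is a PTAS for graphs with $\mathrm{ocp}_t(G)=o(n/\log n)$.*

*(b) For every value of $k$, a $t^{c_1}n^{1440\,t^2k/n}$-approximation can be found in time $O(n^{c_1})$.*

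To our knowledge, the PTAS in (a) was previously established in two cases: $t=3$ [3], and $k=0$ [22]. The second relies on the graph minor structure theorem, which we do not use. For fixed $t$, part (b) gives a constant ratio whenever $k=O(n/\log n)$. For $t=3$, the constant in the exponent of [3] is better than ours; Section 3.3 returns to this case.

The second question also has a positive answer. For every $\gamma>0$, there is no PTAS for graphs with $\mathrm{ocp}(G)\le\gamma n/\ln n$ unless P = NP. So the bound $o(n/\log n)$ in [3] cannot be raised, although the parameter can be weakened. Moreover, for fixed $t$ and $L\ge t$, the best achievable ratio on graphs with $\mathrm{ocp}_t(G)\le n/L$ is $n^{\Theta(\min\{1,\,t^2/L\})}$, with absolute implied constants, unless NP ⊆ BPP. Both lower bounds are in Theorem 11.

The main ingredient is a structural theorem. Call a graph *$b$-tame* if each of its non-bipartite blocks has at most $b$ vertices.

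**Theorem 2.** *There is an absolute constant $c$ with the following property. Given an $n$-vertex graph $G$, integers $t\ge3$ and $r\ge2$, and $0<\varepsilon\le1/2$, one can find in polynomial time either*

- *an odd $K_t$-model with at most $18t^2r$ vertices, or*
- *a set $U$ with $|U|\ge(1-\varepsilon)\,n^{1-20/r}$ such that $G[U]$ is $(t/\varepsilon)^c$-tame.*

*The degree of the polynomial is an absolute constant.*

**Organization of the paper.** The rest of this section fixes notation and reviews earlier work. Section 2 proves Theorem 2. Section 3 proves part (b) of Theorem 1, then part (a), then the lower bounds. Section 4 lets the order of the clique grow with the depth of the model, which extends the PTAS to a setting that includes all classes of polynomial expansion.

### 1.1 Notation

Graphs are finite and simple, and $|H|$ is the number of vertices of $H$. We write $N[A]$ for a vertex set $A$ together with its neighbours. In a rooted tree, every vertex is its own ancestor and descendant. The *root path* of a vertex is the path joining it to the root. A model has *depth* at most $\rho$ if each of its trees has radius at most $\rho$.

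A *block* is a maximal 2-connected subgraph, a bridge, or an isolated vertex. We order the blocks of a graph so that each block $B$ shares at most one vertex with the union of the earlier ones. This vertex, if it exists, is the *top* of $B$, and $B^\circ$ is the set of the other vertices of $B$. The sets $B^\circ$ partition the vertex set.

### 1.2 Related work

Exact polynomial-time algorithms are known for $\mathrm{ocp}\le1$ [1] and for every fixed value of $\mathrm{ocp}$ [9]. See [5, 11] for related width parameters. Dvořák and Pekárek [8] study approximation when the induced odd cycle packing number is bounded.

Tazari's PTAS [22] builds on the decomposition of odd-minor-free graphs in [6]. Har-Peled and Quanrud [13] give a PTAS for classes of polynomial expansion. Bonnet [4] proves strong inapproximability bounds for graphs of large fixed girth, including the tight exponent $1/2$ for triangle-free graphs.

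Theorem 2 is an analogue, for odd clique minors, of two results on graphs without short odd cycles. Such graphs are nearly bipartite (Győri, Kostochka and Łuczak [12]) and have large stable sets (Monien and Speckenmeyer [16]).

We borrow several ideas:

- Greedy removal of small obstructions is the strategy of [3], and ball growing goes back at least to [12, 16].
- Plotkin, Rao and Smith [18] build shallow clique minors from search trees.
- Montgomery [17] finds clique minors of logarithmic size using many moderately large balls.
- Lemma 4 starts with dependent random choice [10].
- The second search in Lemma 3 is inspired by searches for two disjoint paths [21].
- Gollin and Wiederrecht [11] study graphs whose blocks are bipartite or have small treewidth.

The new work lies in controlling parity while keeping the size of the model linear in $r$. This linear dependence preserves the threshold $n/\log n$.

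## 2 Odd clique minor packing

We repeatedly cut off a set with a small boundary. When we cannot, we find a short odd cycle with two large trees attached. Sufficiently many of these give an odd $K_t$-model, because each cycle lets us choose the parity of one connection.

An *$(r,s)$-dumbbell* consists of an odd cycle $C$ and two vertex-disjoint rooted trees $F^1,F^2$ such that:

- each tree has exactly $s$ vertices and meets $C$ precisely in its root;
- the cycle and every root path have at most $6r$ vertices.

It suffices to find trees with at least $s$ vertices, since we can prune leaves.

### 2.1 Small boundaries or dumbbells

**Lemma 3.** *Let $H$ be a nonempty graph with at most $m$ vertices, and let $r,s$ be positive integers. In time polynomial in $|H|$ and $r$, one can find either an $(r,s)$-dumbbell, or disjoint sets $A\neq\emptyset$ and $Y$ such that*
$$|Y|\le1,\qquad |N[A]\setminus Y|\le m^{1/r}|A|,$$
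*and one of the following holds:*

*(i) $|A|\le20r^2s$;*

*(ii) $Y=\emptyset$ and $H[A]$ is bipartite.*

*Proof.* Consider the balls of radii $0,\dots,r$ around any vertex. One of radius less than $r$, say $B$, satisfies $|N[B]|\le m^{1/r}|B|$. If $H[B]$ is bipartite or $|B|\le20r^2s$, return $A=B$ and $Y=\emptyset$.

Otherwise some edge of $H[B]$ lies within a distance layer. It yields an odd cycle $C$ in $H[B]$ with fewer than $2r$ vertices. A breadth-first search from $V(C)$ partitions $B$ into trees rooted at the vertices of $C$, with root paths of at most $2r$ vertices. Let $T$ be the largest of these trees, so $|T|\ge10rs$. The vertices with more than $|T|/2$ descendants in $T$ form a root path $P$.

*A second search.* We grow a set $A$ in rounds $1,\dots,r$. We also maintain a vertex $y$ and a list of pairs $(Q,F)$, subject to three invariants.

1. We have $y\in V(P)\setminus A$ and $V(C)\subseteq A\cup\{y\}$. The vertices of $P$ in $A$ are exactly those above $y$.
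2. In each pair, $Q$ is a path from $C$ to $y$ and $F$ is a tree rooted on $C$. They are disjoint, lie in $H[A\cup\{y\}]$, and each has exactly one vertex on $C$. Every vertex of $A$ is permanently assigned to one pair whose tree contains it.
3. Until the end of round $j$, each $Q$ and each root path of each $F$ has at most $j+1$ vertices outside $P$.

Different pairs may overlap. Initially ($j=0$), $y$ is the root of $T$ and $A=V(C)\setminus\{y\}$. Each $a\in A$ has its own pair $(\{y\},\{a\})$.

Let $A_j,y_j$ be the values at the end of round $j$. In round $j$, as long as there is an edge $vu$ with $v\in A_{j-1}$ and $u\notin A\cup\{y\}$, we perform one of two steps. Here $(Q,F)$ is the pair assigned to $v$.

- **Step I: $u\notin V(P)$.** Add $u$ to $A$, add the edge $vu$ to $F$, and assign $u$ to this pair.
- **Step II: $u\in V(P)$.** Then $u$ lies below $y$. Let $R$ be the subpath of $P$ from $y$ to $u$. Create a new pair $(Q',F')$, where $Q'$ is the root path of $v$ in $F$ followed by $vu$, and $F'$ is $Q$ followed by $R-u$. Extend the path of every old pair along $R$. Add $V(R)\setminus\{u\}$ to $A$, assign these vertices to the new pair, and set $y=u$.

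Invariants 1 and 2 are preserved. For Step II, note that $R-y$ avoids the old set $A\cup\{y\}$, so $Q'$ and $F'$ are disjoint. Invariant 3 is preserved because the root path of $v$ in $F$ already existed at the end of round $j-1$. Step II moves $y$ down $P$, so there are never more than $4r$ pairs.

*The stopping rule.* For $a\in(A\cup\{y\})\cap V(T)$, let $D(a)$ be the subtree of $T$ formed by the vertices whose nearest ancestor in $A\cup\{y\}$ is $a$. For $a\in A\setminus V(T)$, let $D(a)$ be the single vertex $a$. These trees are disjoint and cover $T$, and $D(a)$ meets $A\cup\{y\}$ only in $a$. Put
$$M=\sum_{a\in A}|D(a)|\ \ge\ |A|.$$
Initially $M=|C|-1<4rs$. We stop as soon as a step makes $M\ge4rs$.

Suppose we never stop. Then some $j\in\{1,\dots,r\}$ satisfies $|A_j|\le m^{1/r}|A_{j-1}|$. We also have $N[A_{j-1}]\subseteq A_j\cup\{y_j\}$ and $|A_{j-1}|<4rs$. So we return $A_{j-1}$ and $Y=\{y_j\}$.

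Suppose we stop. Before the last step, $D(y)$ contained all but fewer than $4rs$ vertices of $T$. In Step I, the new $D(y)$ retains those of its vertices that are not descendants of $u$. In Step II, it retains those that are descendants of $u$. By the definition of $P$, in both cases we intersect with a set of at least $|T|/2$ vertices of $T$. Hence now
$$|D(y)|\ge|T|/2-4rs\ge s .$$

As there are at most $4r$ pairs, one of them satisfies $\sum_{a\in V(F)}|D(a)|\ge s$. Let $F^1$ be its tree $F$ with all these $D(a)$ attached. Let $F^2$ be its path $Q$ with $D(y)$ attached. These two trees are disjoint, have at least $s$ vertices each, and meet $C$ only in their roots. Their root paths have at most $2r+(r+1)+2r\le6r$ vertices. This gives a dumbbell. ∎

### 2.2 Many dumbbells give a small odd minor

Fix $m$, integers $t\ge3$ and $r,\kappa\ge1$, and put
$$s=\lceil m/\kappa\rceil,\qquad h=6r,\qquad \ell=2t^2\kappa^2,\qquad \sigma=\frac{m}{10t^6\kappa^4h}.$$
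The *core* of an $(r,s)$-dumbbell consists of its cycle and all vertices with more than $\sigma$ descendants in one of its trees.

In a graph with at most $m$ vertices, the numbers of descendants in the two trees sum to at most $hm$. Thus a core has at most $h+hm/\sigma\le11t^6\kappa^4h^2$ vertices. Any $\ell$ cores together have at most
$$z=22\,t^8\kappa^6h^2$$
vertices.

**Lemma 4.** *Let $H$ have at most $m$ vertices. Suppose we are given a sequence of $\ell$ $(r,s)$-dumbbells in $H$, each disjoint from the cores of all earlier ones. Then one can find in polynomial time an odd $K_t$-model with at most $18t^2r$ vertices and depth at most $30r$.*

*Proof.* We first select dumbbells that overlap pairwise. Let
$$X_i=V(F_i^1)\times V(F_i^2),\qquad \theta=\frac1{2t^2\kappa^4}.$$
Call a pair of indices $i,j$ *thin* if $|X_i\cap X_j|<\theta m^2$. For $\xi\in V(H)^2$, let $I(\xi)=\{i:\xi\in X_i\}$, and let $\tau(\xi)$ count the thin pairs in $I(\xi)$. Then
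$$\sum_\xi\bigl(|I(\xi)|-\tau(\xi)\bigr)\ \ge\ \ell s^2-\tfrac12\ell^2\theta m^2\ \ge\ t^2m^2 .$$
So some $\xi$ has $|I(\xi)|-\tau(\xi)\ge t^2$. Delete one index from each thin pair in $I(\xi)$. At least $t^2$ dumbbells remain, and any two of them satisfy
$$|V(F_i^1)\cap V(F_j^1)|\ge\theta m,\qquad |V(F_i^2)\cap V(F_j^2)|\ge\theta m. \tag{1}$$
Relabel $t$ of them as *hubs* $1,\dots,t$. Relabel $\binom t2$ others as *switches*, one for each pair $e$ of hubs.

*Choosing paths.* For each $e=\{i,j\}$ with $i<j$, choose points
$$x_e^1\in V(F_e^1)\cap V(F_i^1),\qquad x_e^2\in V(F_e^2)\cap V(F_j^2),$$
all uniformly and independently. Each point has two root paths, one in the switch and one in the hub.

Call these paths, and the cycles of the hubs and switches, *parts*. Each part is owned by the dumbbell it comes from. There are at most $3t^2$ parts, each with at most $h$ vertices. A *clash* is a pair of intersecting parts with different owners, other than the two paths defined by one random point.

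Consider two parts that could clash. They are independent random objects. Condition on the one whose owner is later in the original sequence. It avoids the core of the earlier owner, so there is no clash if the earlier part is a cycle.

If the earlier part is a path, a clash requires its random endpoint to descend from one of at most $h$ vertices outside the core. By (1), this has probability at most
$$\frac{h\sigma}{\theta m}=\frac1{5t^4}.$$
The expected number of clashes is therefore at most $9/10$. Each possible clash depends on at most two points. Hence the method of conditional expectations finds a choice without clashes in polynomial time.

*Fixing parities.* Let $Z_i$ be the union of the parts owned by hub $i$. The graphs $Z_i$ are pairwise disjoint. Each has a spanning tree of radius at most $2h$, which we 2-colour properly.

Fix $e=\{i,j\}$ with $i<j$. The cycle of switch $e$ avoids all the graphs $Z_1,\dots,Z_t$. Among these graphs, the root path of $x_e^1$ in the switch meets exactly $Z_i$, and the root path of $x_e^2$ meets exactly $Z_j$. Follow these two disjoint paths from their roots until they first reach $Z_i$ and $Z_j$.

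Together with the two arcs of the odd cycle, they give two $Z_i$–$Z_j$ paths with the same ends and different parities. Their interiors avoid $Z_1,\dots,Z_t$ and the parts of all other switches.

Colour each path alternately, starting from its end in $Z_i$ and stopping before its end in $Z_j$. For one of the two paths, the last edge is monochromatic. Add the interior of that path to the tree of hub $i$.

Doing this for every $e$ gives an odd $K_t$-model. It has at most $3t^2h=18t^2r$ vertices and depth at most $2h+3h=30r$. ∎

### 2.3 Graphs without small odd clique minors have large tame subgraphs

We use the parameters of Section 2.2 in the following routine.

> **Algorithm 1: Peeling**
>
> **Input:** a graph $H'$ with at most $m$ vertices.
> **Output:** an odd $K_t$-model or a set of kept vertices.
>
> 1. While $H'$ is nonempty, apply Lemma 3 to it.
>    - If it returns $A,Y$, keep $A$ and remove $N[A]\setminus Y$ from $H'$.
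>    - If it returns a dumbbell, record it and remove its core from $H'$. If $\ell$ dumbbells have been recorded, return the model from Lemma 4.
> 2. Return the union of the kept sets.

**Lemma 5.** *There is an absolute constant $m_*$ with the following property. Let $m\ge m_*$, and let $t\ge3$ and $r\ge2$ be integers with $t,r\le m^{1/100}$. Given an $m$-tame graph $H$, one can find in time polynomial in $|H|$ and $m$ either a model as in Lemma 4, or a set $U$ such that $H[U]$ is $m^{0.95}$-tame and*
$$|U|\ge(1-m^{-1/10})\,m^{-1/r}\,|H| .$$

*Proof.* Take $\kappa=\lceil m^{1/10}\rceil$ and $\lambda=m^{1/r}$. Then $r^2s=O(m^{0.92})$, $z=O(m^{0.7})$ and $\lambda\le m^{1/2}$. For large $m_*$ we therefore have
$$20r^2s+1\le m^{0.95},\qquad z+\lambda\le m^{0.8}. \tag{2}$$

Call a block *big* if it is non-bipartite and has more than $m^{0.95}$ vertices. Since the sets $B^\circ$ are disjoint, the number $q$ of big blocks is at most $2|H|/m^{0.95}$.

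Run Algorithm 1 on $H[B^\circ]$ for each big block $B$. If a run returns a model, we are done. Otherwise each run removes at most $z$ vertices in cores, and so keeps at least $(|B^\circ|-z)/\lambda$ vertices. For every other block, keep all of $B^\circ$.

Let $U$ consist of all kept vertices except the tops of big blocks. By (2), for large $m_*$,
$$|U|\ge\frac{|H|-qz}{\lambda}-q\ \ge\ \frac{(1-2m^{-0.15})|H|}{\lambda}\ \ge\ \frac{(1-m^{-1/10})|H|}{\lambda}.$$

Let $K$ be a non-bipartite block of $H[U]$. It is 2-connected and lies in a non-bipartite block $B$ of $H$. If $B$ is not big, then $|K|\le m^{0.95}$.

If $B$ is big, then $K$ lies in the kept part of $B^\circ$. Let $A$ be the first kept set that meets $K$, and let $Y$ be the set returned with it. All of $K$ was present when $A$ was found, and the vertices of $N[A]\setminus(A\cup Y)$ were then discarded. Since $K-Y$ is connected, we get $V(K)\subseteq A\cup Y$. As $K$ is not bipartite, case (ii) of Lemma 3 is impossible. Thus $|K|\le20r^2s+1\le m^{0.95}$. ∎

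*Proof of Theorem 2.* Put $b=(t/\varepsilon)^c$, $m_0=n$ and $m_{i+1}=m_i^{0.95}$. The graph $G$ is $m_0$-tame. As long as $m_i>b$, apply Lemma 5 to the current graph with parameters $m_i$, $t$ and
$$r_i=\min\bigl\{r,\ \lceil\varepsilon^{-1}\ln^2m_i\rceil\bigr\}.$$

In these stages $m_i>6^c$, and both $t$ and $1/\varepsilon$ are at most $m_i^{1/c}$. So for a large enough absolute constant $c$,
$$m_i\ge m_*,\qquad t,r_i\le m_i^{1/100},\qquad m_i^{-1/10}\le\frac{\varepsilon}{\ln m_i},\qquad \ln b\ge40. \tag{3}$$

A model found in any stage has at most $18t^2r$ vertices. If none is found, we end with a $b$-tame induced subgraph.

Since $1/r_i\le1/r+\varepsilon/\ln^2m_i$, stage $i$ retains at least a fraction
$$\Bigl(1-\frac{2\varepsilon}{\ln m_i}\Bigr)m_i^{-1/r}$$
of the vertices. Summing geometric series over the stages gives
$$\sum_i\ln m_i\le20\ln n,\qquad \sum_i\frac1{\ln m_i}\le\frac{20}{\ln b}\le\frac12 .$$
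Hence at least $(1-\varepsilon)n^{1-20/r}$ vertices remain. Every stage takes time polynomial in $n$, and there are $O(\log\log n)$ stages. ∎

## 3 Stable set

Both algorithms first remove small odd $K_t$-models. These are disjoint, so there are at most $k=\mathrm{ocp}_t(G)$ of them. Theorem 2 then supplies a large tame subgraph, on which the problem is easy.

> **Algorithm 2: Computing a large tame subgraph**
>
> **Input:** a graph $G$ and parameters $t,r,\varepsilon$ as in Theorem 2.
> **Output:** a set $U$ such that $G[U]$ is $(t/\varepsilon)^c$-tame.
>
> 1. Apply Theorem 2 to the current graph.
> 2. If it returns a model, delete the model's vertices and repeat. Otherwise return its set $U$.

This takes polynomial time. At most $18t^2rk$ vertices are deleted in models, so
$$|U|\ \ge\ (1-\varepsilon)\,n^{-20/r}\,(n-18t^2rk). \tag{4}$$

**Lemma 6.** *Let $b\ge2$. A $b$-tame graph can be properly coloured with at most $b$ colours in polynomial time. A maximum stable set in it can be found in time $2^bn^{O(1)}$.*

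*Proof.* Colour the blocks in order, permuting the colours in each block to agree at its top.

For the second claim we use the standard dynamic program over blocks. Allow nonnegative integer weights $w$, initially all 1. Let $B$ be the last block. If it has no top, solve it separately and delete it.

Otherwise let $y$ be its top. Compute the optimal weights $w_0$ in $B-y$ and $w_1$ in $B-N[y]$. Use a minimum cut if $B$ is bipartite, and enumeration otherwise. Delete $B^\circ$ and replace $w(y)$ by $\max\{0,w(y)+w_1-w_0\}$. This lowers the optimum by exactly $w_0$. Iterate, and recover a solution by backtracking. ∎

In the rest of this section, put $b_0=(2t)^c$.

### 3.1 An approximation algorithm for every value of $\mathrm{ocp}_t$

The best radius depends on $k$, so we try every radius.

> **Algorithm 3: General approximation**
>
> **Input:** a graph $G$ and $t\ge3$.
> **Output:** a stable set of $G$.
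>
> 1. For $r=2,\dots,n$, run Algorithm 2 with parameters $t,r,1/2$. Colour the resulting graph with at most $b_0$ colours.
> 2. Return the largest colour class found, or a single vertex if all are empty.

**Theorem 7.** *Algorithm 3 runs in polynomial time and returns a stable set of size $\Omega\bigl(n^{1-1440t^2k/n}/b_0\bigr)$, with an absolute implied constant.*

*Proof.* If $k=0$, then $r=n$ gives $|U|=\Omega(n)$ by (4). If $n<72t^2k$, a single vertex suffices.

Otherwise take $r=\lfloor n/(36t^2k)\rfloor$. Then $r\ge2$ and $r\ge n/(72t^2k)$. By (4),
$$|U|\ge\tfrac14n^{1-20/r}\ge\tfrac14n^{1-1440t^2k/n}.$$
Some colour class has at least $|U|/b_0$ vertices. ∎

Since $\alpha(G)\le n$, this proves Theorem 1(b).

### 3.2 A PTAS for $\mathrm{ocp}_t=o(n/\log n)$

> **Algorithm 4: Approximation scheme**
>
> **Input:** a graph $G$, $t\ge3$ and $0<\varepsilon<1$.
> **Output:** a stable set of $G$.
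>
> 1. Set $\delta=\varepsilon/(12b_0)$ and $r=\lceil20\delta^{-1}\ln n\rceil$.
> 2. Run Algorithm 2 with parameters $t,r,\delta$, obtaining $U$.
> 3. Return a maximum stable set $S$ of $G[U]$.

**Theorem 8.** *Algorithm 4 runs in time $2^{(t/\delta)^c}n^{O(1)}$. If $k\le\delta^2n/(720t^2\ln n)$, then $|S|\ge(1-\varepsilon)\alpha(G)$.*

*Proof.* The running time follows from Lemma 6.

We have $n^{-20/r}\ge e^{-\delta}\ge1-\delta$. Also $r\le40\delta^{-1}\ln n$, so $18t^2rk\le\delta n$. By (4),
$$|U|\ge(1-\delta)^3n\ge(1-3\delta)n .$$

To bound $\alpha(G)$ from below, apply (4) with the same $r$ and with accuracy $1/2$. This gives a $b_0$-tame induced subgraph with at least $(1-\delta)^2n/2\ge n/4$ vertices. Thus $\alpha(G)\ge n/(4b_0)$, and
$$\alpha(G)-|S|\ \le\ n-|U|\ \le\ 3\delta n\ \le\ 12\delta b_0\,\alpha(G)\ =\ \varepsilon\,\alpha(G).\qquad∎$$

Since $\delta=\varepsilon/t^{O(1)}$, this proves the first assertion of Theorem 1(a).

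Now fix $t$, $\varepsilon$ and a bound $\mathrm{ocp}_t(G)\le g(n)=o(n/\log n)$. The hypothesis of Theorem 8 holds for all $n$ above a constant depending on $t,\varepsilon,g$. Smaller instances are solved by enumeration. This completes the proof of Theorem 1.

On any input, the inequality $\alpha(G)\le|S|+n-|U|$ certifies the quality of the solution without knowledge of $k$.

### 3.3 The case $t=3$

For odd cycles, the ratio $O(n^{1/p})$ of [3] can be lowered by a logarithmic factor. This follows from the argument of Denley [7] and Shearer [20] for graphs of large odd girth. We record it for completeness and claim no new idea.

**Proposition 9.** *Let $\delta>1$ be constant, and let $p$ be an integer with $2\le p\le\ln n$. If $\mathrm{ocp}(G)\le n/(2\delta p-1)$, then an $O((n/\ln n)^{1/p})$-approximation can be found in polynomial time.*

*Proof.* Greedily delete odd cycles of length at most $2p-1$. At least $(1-1/\delta)n$ vertices remain. Put $\lambda=(n/\ln n)^{1/p}$ and $\Delta=\lambda(\ln n)/p$.

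While some vertex has degree at least $\Delta$, find a ball $B$ around it, of radius between $1$ and $p-1$, with
$$|N[B]|\le(n/\Delta)^{1/(p-1)}|B|\le2\lambda|B| .$$
This ball is bipartite. Keep its larger side and delete $N[B]$.

The final graph is triangle-free and has maximum degree below $\Delta$. Shearer's greedy argument [19] finds a stable set containing an $\Omega((\ln\Delta)/\Delta)$ fraction of its vertices. Since $\ln\Delta\ge\ln\lambda\ge(\ln n)/(2p)$, this fraction is $\Omega(1/\lambda)$. In total we obtain $\Omega(n/\lambda)$ vertices. ∎

### 3.4 Hardness

We use three known results.

- It is NP-hard to distinguish $\alpha(H)\ge|H|/3$ from $\alpha(H)\le0.3|H|$. This follows from the gap for E3-SAT in [14], by the usual reduction with one triangle per clause.
- For every fixed $0<\eta<1/2$, it is NP-hard to distinguish $\alpha(H)\ge|H|^{1-\eta}$ from $\alpha(H)\le|H|^\eta$ [23].
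- Let $p\equiv1\pmod4$ be a fixed prime, and let $q\equiv1\pmod{4p}$ be a sufficiently large prime. In time polynomial in $q$, one can construct a $(p+1)$-regular graph on $q(q^2-1)/2$ vertices with girth at least $2\log_pq$. All its eigenvalues except the largest have absolute value at most $2\sqrt p$ [15].

**Theorem 11** below follows from these results and a standard property of products with expanders. In the product $H\times X$, vertices $(u,x)$ and $(v,x')$ are adjacent when $uv\in E(H)$ and $xx'\in E(X)$.

**Lemma 10.** *Let $X$ be a $d$-regular graph, $d\ge1$, whose eigenvalues other than the largest have absolute value at most $d/100$. Then*
$$\frac{\alpha(H)}{|H|}\ \le\ \frac{\alpha(H\times X)}{|H||X|}\ \le\ \frac{\alpha(H)}{|H|}+\frac1{100}.$$

*Proof.* For the lower bound, lift a stable set of $H$.

For the upper bound, let $S$ be stable in the product and put $S_v=\{x:(v,x)\in S\}$. By the expander mixing lemma, any two subsets of $V(X)$ with more than $|X|/100$ vertices each are joined by an edge. Hence the vertices $v$ with $|S_v|>|X|/100$ form a stable set of $H$. ∎

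**Theorem 11.** *Fix $t\ge3$ and put $\mu=\binom{t-1}2$.*

*(a) For every $\gamma>0$, stable set has no PTAS on graphs with $\mathrm{ocp}(G)\le\gamma n/\ln n$, unless P = NP. The same therefore holds for $\mathrm{ocp}_t$.*

*(b) Fix an integer $L\ge t$ and $0<\beta<\mu/(L-1+\mu)$. Stable set has no polynomial-time $n^\beta$-approximation on graphs with $\mathrm{ocp}_t(G)\le n/L$, unless NP ⊆ BPP.*

*Proof.* (a) Fix $p$ with $2\sqrt p\le(p+1)/100$. Let $H$ be a large instance of the first gap problem. By the prime number theorem in arithmetic progressions, there is a suitable prime $q$ between $|H|$ and $2|H|$. Let $X$ be the graph from [15], and put $n_0=|H||X|\le q^4$.

By Lemma 10, $\alpha(H\times X)$ is at least $n_0/3$ in one case and at most $0.31n_0$ in the other.

An odd cycle of $H\times X$ projects to an odd closed walk in $X$. Its length is therefore at least $2\log_pq\ge(\ln n_0)/(2\ln p)$. Thus
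$$\mathrm{ocp}(H\times X)\le\frac{2n_0\ln p}{\ln n_0}.$$

Add isolated vertices until there are $n=Mn_0$ vertices, where $M=\lceil4\gamma^{-1}\ln p\rceil$. For $n_0\ge M$, the resulting graph has $\mathrm{ocp}\le\gamma n/\ln n$. The optima in the two cases differ by more than $n/(50M)$, so a PTAS would distinguish them.

(b) Choose $\beta<\beta'<\mu/(L-1+\mu)$ and $0<\eta<\min\{\beta'-\beta,\,1-\beta',\,1/2\}$. Let $H$ be an instance of the second gap problem, and put $n_1=2L(L+1)|H|$. Let $R$ be a binomial random graph on $n_1$ vertices with edge probability $n_1^{\beta'-1}$. Let $G$ be the disjoint union of $H$ and $R$.

An odd $K_t$-model on $v$ vertices gives a connected subgraph with $v-t+\binom t2=v-1+\mu$ edges. The expected number of such subgraphs of $R$ with $v\le L$ is
$$O\bigl(n_1^{\,1-\mu+\beta'(L-1+\mu)}\bigr)=o(n_1).$$
Hence, with high probability,
$$\mathrm{ocp}_t(G)\ \le\ |H|+\frac{n_1}{L+1}+o(n_1)\ \le\ \frac nL .$$

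A union bound also gives $\alpha(R)=O(n^{1-\beta'}\log n)$ with high probability. So $\alpha(G)=\Omega(n^{1-\eta})$ in one case, and $\alpha(G)=O(n^{1-\beta'}\log n)$ in the other. For large $n$ the ratio of these bounds exceeds $n^\beta$. An $n^\beta$-approximation would thus distinguish the cases with high probability. ∎

Since $\mu\ge t^2/9$, the bound on $\beta$ in (b) is at least $\frac1{18}\min\{1,t^2/L\}$. Theorem 1(b) and the trivial ratio $n$ give the exponent $\min\{1,1440t^2/L\}$. The two agree up to an absolute constant factor.

## 4 Cliques of growing order

Classes of polynomial expansion may contain arbitrarily large clique minors, but only at large depth. Our proof can use this weaker restriction, because Lemma 4 also bounds the depth of the model.

Fix integers $a\ge3$ and $d\ge0$. An *$(a,d)$-obstruction* is an odd $K_{a\rho^d}$-model of depth at most $\rho$, for some integer $\rho\ge1$. Let $\mathrm{ocp}_{a,d}(G)$ be the largest number of vertex-disjoint $(a,d)$-obstructions.

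We have $\mathrm{ocp}_{t,0}=\mathrm{ocp}_t$. On any class of polynomial expansion, $\mathrm{ocp}_{a,d}=0$ for suitable $a$ and $d$. The next theorem therefore covers the unweighted stable set problem on all the classes for which [3], [13] and [22] were cited above as giving a PTAS.

**Theorem 12.** *For fixed $a\ge3$ and $d\ge0$, the unweighted stable set problem has a PTAS on graphs with $\mathrm{ocp}_{a,d}(G)=o(n/\log^{2d+1}n)$.*

*Proof.* Run the proof of Theorem 2 with the same $m_i$ and $r_i$, but use the clique order $t_i=a(30r_i)^d$ in stage $i$.

Since $r_i\le\lceil\varepsilon^{-1}\ln^2m_i\rceil$, there is a constant $b=b(a,d,\varepsilon)$ such that (3) holds, with $t_i$ in place of $t$, whenever $m_i>b$. A model found in stage $i$ has depth at most $30r_i$, so it is an $(a,d)$-obstruction. It has at most $18t_i^2r_i=O(r^{2d+1})$ vertices. If no model is found, the same calculation as before gives a $b$-tame induced subgraph on at least $(1-\varepsilon)n^{1-20/r}$ vertices.

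Use this procedure in Algorithm 2. Then (4) holds with $O\bigl(r^{2d+1}\mathrm{ocp}_{a,d}(G)\bigr)$ in place of $18t^2rk$.

Now run Algorithm 4 with $b_0=b(a,d,1/2)$. For fixed accuracy we have $r=O(\log n)$. The deleted obstructions therefore contain $o(n)$ vertices, which is at most $\delta n$ for large $n$. This is the only use of the packing hypothesis in the proof of Theorem 8, so the output has size at least $(1-\varepsilon)\alpha(G)$. The running time is $2^{b(a,d,\delta)}n^{O(1)}$, and small instances are solved by enumeration. ∎
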